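\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\dt}{\Delta t}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mAh}{\hat{\mathbf{A}}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vdel}{\boldsymbol{\delta}}

\title{A short proof of the error growth bound for perturbed\\
diagonally implicit Runge--Kutta methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bound on the growth of perturbation errors in mixed accuracy diagonally
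implicit Runge--Kutta (DIRK) methods was proved in \cite{Stable}, for
algebraically stable methods applied to contractive problems with a bounded
Jacobian. That proof carries the accumulated error through every internal stage.
In this work we restart the unperturbed method from the perturbed solution, so
that the accumulated error never enters the stage estimates. The result is a
short proof, under the same hypotheses, of a single stronger inequality that
implies both estimates of the original theorem with their original constants.
Under these hypotheses we also obtain a bound with a different constant that
needs no recursion over the stages.
\end{abstract}

\noindent{\bf Classification codes:} 65L04, 65L06, 65L20, 65L70.

\section{Overview}

Most of the cost of applying a diagonally implicit Runge--Kutta (DIRK) method to
a stiff system
\begin{equation}\label{ODE}
y'=f(y),\qquad y(0)=y_0,
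\end{equation}
lies in the implicit solves. The mixed accuracy methods of Grant \cite{Grant}
reduce this cost by performing the solves with a cheaper approximation
$f_\varepsilon$ of $f$. One then needs to know how quickly the perturbed solution
$y_n$ can drift away from the unperturbed solution $z_n$.

Driscoll, Gottlieb, Grant, Herrera, Kakumanu, Sawicki and Stephens
\cite[Theorem 1]{Stable} answered this question for algebraically stable methods
and contractive $f$ with $\|f'\|\le L$. They showed that in one step
$\|z_n-y_n\|$ grows by at most
\[
\dt^2L\Theta+\dt\sqrt{2\Omega L\dt},
\]
and by at most the first term when $\dt\ge 2\Omega/(L\Theta^2)$. The constants
$\Theta$ and $\Omega$, recalled in \eqref{constants}, are built from the size of
the perturbation, the coefficients of the method, and the inverse of the Butcher
matrix. Their proof compares two steps that differ both in the starting value and
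in the perturbation. It must therefore estimate how each stage amplifies
$z_n-y_n$, and then absorb the resulting cross term by completing a square. The
same approach was used for smooth perturbations in \cite{Smooth}, and we know of
no other proof.

In this work we show that the second term alone is a bound for every $\dt>0$,
and that this is easier to prove. We insert one unperturbed step that starts from
$y_n$. It differs from the step taken from $z_n$ only in the starting value, and
from the perturbed step only in the perturbation. The first comparison needs no
stage estimate, and the second does not involve $z_n$. The amplification factors,
the cross term and the completion of the square all disappear, and $\Theta$
plays no part in the argument.

The tools are classical. The restart is the usual splitting of B-convergence
theory; see Frank, Schneid and Ueberhuber \cite{FSU} and
\cite[Sections IV.14--IV.15]{HW}. Perturbed stage equations with a common
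starting value were also studied by Dekker \cite{Dekker} and by Hundsdorfer and
Spijker \cite{HS}. Lemma \ref{lem:energy} is the computation behind the
B-stability theorem of Burrage and Butcher \cite{BB} and Crouzeix
\cite{Crouzeix}. Lemma \ref{lem:stage} is the part of \cite[Lemma 2]{Stable} that
survives the restart, and its use of the inverse Butcher matrix comes from there.
Our contribution is to show that the splitting both shortens the proof and
strengthens the theorem. Every one of these tools is proved below.

Section \ref{sec:stability} contains the whole proof. Section \ref{sec:onestage},
which that proof does not use, takes the idea of changing one thing at a time
further and derives a bound with no recursion over the stages. We conclude in
Section \ref{sec:conclusions}.

\section{Stability analysis of the perturbed method}\label{sec:stability}

Let $(\cdot,\cdot)$ be an inner product on $\mathbb{R}^N$ with norm $\|\cdot\|$.
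We assume that $f$ is contractive and Lipschitz with constant $L>0$:
\begin{equation}\label{f}
\big(x-y,\,f(x)-f(y)\big)\le0,\qquad \|f(x)-f(y)\|\le L\|x-y\|
\qquad\text{for all }x,y.
\end{equation}
The second condition follows from the hypothesis $\|f'\|\le L$ of \cite{Stable}.
The $s$-stage DIRK method is
\begin{equation}\label{DIRK}
z^{(i)}=z_n+\dt\sum_{j=1}^{i}a_{ij}f(z^{(j)}),\qquad
z_{n+1}=z_n+\dt\sum_{i=1}^{s}b_if(z^{(i)}).
\end{equation}
We write $\mA=(a_{ij})$ for its lower triangular Butcher matrix, $\mAh$ for the
diagonal part of $\mA$, $\vb=(b_i)$, and $\mB=\operatorname{diag}(\vb)$. The method
is assumed to be algebraically stable:
\begin{equation}\label{coef}
a_{ii}\ge0,\qquad b_i\ge0,\qquad
M=\mB\mA+\mA^T\mB-\vb\vb^T\ \text{ is positive semidefinite}.
\end{equation}
(The abscissas are also required to be distinct in \cite{Stable}; we do not need
this.) Using $f_\varepsilon=f-h$ in the diagonal terms gives the perturbed method
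\begin{equation}\label{MPDIRK}
y^{(i)}=y_n+\dt\sum_{j=1}^{i}a_{ij}f(y^{(j)})-\delta_i,\qquad
y_{n+1}=y_n+\dt\sum_{i=1}^{s}b_if(y^{(i)}),
\end{equation}
with defects $\delta_i=\dt\,a_{ii}h(y^{(i)})$. We take any solution of
\eqref{MPDIRK}. The function $h$ may be discontinuous, and we assume only that
there are numbers $\vh_i$ and $\varepsilon_i$ with
\begin{equation}\label{pert}
\|h(y^{(i)})\|\le \vh_i\le\varepsilon_i,\qquad i=1,\dots,s.
\end{equation}

The matrix $M$ enters through the following inequality.

\begin{lem}\label{lem:energy}
If \eqref{coef} holds, then for any vectors $v,\psi_1,\dots,\psi_s\in\mathbb{R}^N$,
\[
\Big\|v+\sum_i b_i\psi_i\Big\|^2\le
\|v\|^2+2\sum_i b_i\Big(\psi_i,\;v+\sum_j a_{ij}\psi_j\Big).
\]
\end{lem}

\begin{proof}
The right side minus the left side equals $\sum_{i,j}M_{ij}(\psi_i,\psi_j)$. In
orthonormal coordinates this is a sum of $N$ values of the quadratic form of $M$,
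so it is nonnegative.
\end{proof}

\subsection{Restarting the unperturbed method}\label{sec:restart}

Let $w^{(i)}$ and $w_{n+1}$ be the stages and the result of one step of
\eqref{DIRK} started from $y_n$. This step exists and is unique. Indeed, each
stage equation has the form $x=r+cf(x)$ with $c\ge0$. For $\tau=1/(1+c^2L^2)$,
conditions \eqref{f} show that $x\mapsto(1-\tau)x+\tau(r+cf(x))$ multiplies squared
distances by at most $(1-\tau)^2+\tau^2c^2L^2=1-\tau$, so it has exactly one fixed
point. (This is Zarantonello's averaging argument \cite{Z}.)

We first compare $z$ with $w$. Apply Lemma \ref{lem:energy} with $v=z_n-y_n$ and
the vectors $\dt\big(f(z^{(i)})-f(w^{(i)})\big)$. The second argument of the $i$th
inner product is then $z^{(i)}-w^{(i)}$, so every inner product is nonpositive by
contractivity, and
\begin{equation}\label{old}
\|z_{n+1}-w_{n+1}\|\le\|z_n-y_n\|.
\end{equation}

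Next we compare $w$ with $y$. From now on let
\[
d_i=w^{(i)}-y^{(i)},\qquad \psi_i=\dt\big(f(w^{(i)})-f(y^{(i)})\big).
\]
Both steps start from $y_n$, so \eqref{MPDIRK} and \eqref{f} give
\begin{equation}\label{diff}
d_i=\sum_j a_{ij}\psi_j+\delta_i,\qquad
(\psi_i,d_i)\le0,\qquad \|\psi_i\|\le L\dt\,\|d_i\|.
\end{equation}
Lemma \ref{lem:energy} with $v=0$ now yields
\begin{equation}\label{new}
\|w_{n+1}-y_{n+1}\|^2\le2\sum_i b_i(\psi_i,\,d_i-\delta_i)
\le2\sum_i b_i\|\psi_i\|\,\|\delta_i\|
\le2\dt^2L\sum_i\varepsilon_ib_ia_{ii}\|d_i\|.
\end{equation}
It remains to bound the $d_i$, which do not depend on $z_n$.

\subsection{Bounding the stage errors of a general DIRK method}

For invertible $\mA$, let $\mP=\big|(\mA-\mAh)\mA^{-1}\big|$, with absolute values
taken entry by entry. This matrix is nonnegative and strictly lower triangular,
so $\mP^s=0$. With $\vh=(\vh_i)$ and $\ve=(1,\dots,1)^T$, the constants of
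\cite{Stable} are
\begin{equation}\label{constants}
\begin{aligned}
\Omega&=\sum_{i=1}^s\varepsilon_ib_ia_{ii}C_i, &\qquad
C_i&=a_{ii}\vh_i+2\sum_{\ell=1}^{s-1}\big(\mP^\ell\mAh\vh\big)_i,\\
\Theta&=\sum_{i=1}^s\varepsilon_ib_ia_{ii}K_i, &
K_i&=1+2\sum_{\ell=1}^{s-1}\big(\mP^\ell\ve\big)_i .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:stage}
If \eqref{f}, \eqref{coef} and \eqref{pert} hold and $\mA$ is invertible, then
$\|d_i\|\le\dt\,C_i$ for every $i$.
\end{lem}

\begin{proof}
Collect the $d_i$, $\psi_i$ and $\delta_i$ into columns $\vd$, $\Psi$ and $\vdel$.
By \eqref{diff} we have $\Psi=\mA^{-1}(\vd-\vdel)$, and hence
\[
\vd-\mAh\Psi=\vdel+(\mA-\mAh)\mA^{-1}(\vd-\vdel).
\]
The $i$th entry on the left has norm at least $\|d_i\|$, because
$a_{ii}(\psi_i,d_i)\le0$. Thus $\vx=(\|d_i\|)$ and $\vg=\dt\,\mAh\vh$ satisfy
$\vx\le\vg+\mP(\vg+\vx)$ componentwise. Substituting this inequality into itself
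$s-1$ times gives
\[
\vx\le\vg+2\mP\vg+\dots+2\mP^{s-1}\vg+\mP^s(\vg+\vx),
\]
and the last term is zero.
\end{proof}

We can now state the main result. Inequalities \eqref{growth1} and
\eqref{growth2} are the two assertions of \cite[Theorem 1]{Stable}.

\begin{thm}\label{thm:main}
Suppose that \eqref{f}, \eqref{coef} and \eqref{pert} hold and that $\mA$ is
invertible, so that the constants \eqref{constants} are defined. Then for every
$\dt>0$,
\begin{equation}\label{growth}
\|z_{n+1}-y_{n+1}\|\le\|z_n-y_n\|+\dt\sqrt{2\Omega L\dt}.
\end{equation}
In particular,
\begin{equation}\label{growth1}
\|z_{n+1}-y_{n+1}\|\le\|z_n-y_n\|+\dt^2L\Theta+\dt\sqrt{2\Omega L\dt},
\end{equation}
and, whenever $\dt\ge2\Omega/(L\Theta^2)$,
\begin{equation}\label{growth2}
\|z_{n+1}-y_{n+1}\|\le\|z_n-y_n\|+\dt^2L\Theta.
\end{equation}
\end{thm}

\begin{proof}
By \eqref{new} and Lemma \ref{lem:stage}, $\|w_{n+1}-y_{n+1}\|^2\le2\dt^3L\Omega$.
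Together with \eqref{old} and the triangle inequality, this gives \eqref{growth}.
Then \eqref{growth1} holds because $\Theta\ge0$, and \eqref{growth2} holds because
its hypothesis says that $\sqrt{2\Omega L\dt}\le\dt L\Theta$.
\end{proof}

\begin{rmk}
An explicit first stage, $a_{11}=0$, is allowed in \cite{Stable} by passing to the
later stages. The restart covers this case directly. We have
$w^{(1)}=y^{(1)}=y_n$, so $d_1=\psi_1=\delta_1=0$ and the index $1$ drops out of
\eqref{diff} and \eqref{new}. Invertibility was not used in Section
\ref{sec:restart}. Hence Lemma \ref{lem:stage} and Theorem \ref{thm:main} hold
with the constants formed from stages $2,\dots,s$, when that block of $\mA$ is
invertible.
\end{rmk}

\section{Perturbing one stage at a time}\label{sec:onestage}

If we do not insist on the constants \eqref{constants}, even Lemma
\ref{lem:stage} can be dropped. We switch on the defects one by one. Each switch
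leaves the earlier stages unchanged, and the later stages contribute only
nonpositive terms in Lemma \ref{lem:energy}.

\begin{prop}\label{prop:onestage}
Suppose that \eqref{f}, \eqref{coef} and \eqref{pert} hold; $\mA$ may be singular.
For every $\dt>0$, with $\lambda_k=a_{kk}L\dt$,
\begin{equation}\label{onestage}
\|z_{n+1}-y_{n+1}\|\le\|z_n-y_n\|
+\dt\sum_{k=1}^s\sqrt{2b_ka_{kk}}\;\frac{\lambda_k}{\sqrt{1+\lambda_k^2}}\;\vh_k .
\end{equation}
\end{prop}

\begin{proof}
Regard $\delta_1,\dots,\delta_s$ as fixed vectors. For $0\le k\le s$, let run $k$
be the step \eqref{MPDIRK} from $y_n$ with defects
$\delta_1,\dots,\delta_k,0,\dots,0$, and call its result $u_k$. The stage equations
are uniquely solvable, as in Section \ref{sec:restart}, so $u_0=w_{n+1}$ and
$u_s=y_{n+1}$.

Fix $k\ge1$. Let $\tilde d_i$ be stage $i$ of run $k-1$ minus stage $i$ of run $k$,
and let $\tilde\psi_i$ be the corresponding difference of the values of $\dt f$.
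Both vanish for $i<k$, and
\[
\tilde d_k=a_{kk}\tilde\psi_k+\delta_k,\qquad
\tilde d_i=\sum_j a_{ij}\tilde\psi_j\quad(i>k).
\]
Lemma \ref{lem:energy} with $v=0$ and contractivity give
\[
\|u_{k-1}-u_k\|^2\le2b_ka_{kk}\|\tilde\psi_k\|^2
+2\sum_{i>k}b_i(\tilde\psi_i,\tilde d_i)\le2b_ka_{kk}\|\tilde\psi_k\|^2 .
\]
Using the Lipschitz condition and then contractivity at stage $k$, we find
\[
(1+\lambda_k^2)\|\tilde\psi_k\|^2
\le L^2\dt^2\big(\|\tilde d_k\|^2+a_{kk}^2\|\tilde\psi_k\|^2\big)
\le L^2\dt^2\|\delta_k\|^2\le(\lambda_k\dt\,\vh_k)^2 .
\]
Summing the resulting bounds on $\|u_{k-1}-u_k\|$ and adding \eqref{old} proves
\eqref{onestage}.
\end{proof}

\begin{rmk}
Let $\mA$ be invertible. Since $1+\lambda_k^2\ge2\lambda_k$ and
$\Omega\ge\sum_kb_ka_{kk}^2\vh_k^2$, the Cauchy--Schwarz inequality bounds the last
term of \eqref{onestage} by
\[
\dt\sqrt{L\dt}\,\sum_k\sqrt{b_k}\,a_{kk}\vh_k\le\dt\sqrt{s\,\Omega L\dt}.
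\]
So Theorem \ref{thm:main} follows without Lemma \ref{lem:stage} when $s\le2$. For
more stages, that lemma serves only to replace $s$ by $2$ under the square root.
\end{rmk}

\begin{rmk}
For the implicit midpoint rule ($s=1$, $a_{11}=\frac12$, $b_1=1$), the bound
\eqref{onestage} is attained for every $L$ and $\dt$. Take $z_n=y_n$, a constant
$h$ with $\|h\|=\vh_1$, and $f(y)=LJy$, where $J$ rotates the Euclidean plane by a
right angle. Then $z_{n+1}-y_{n+1}=\psi_1$, $(\psi_1,d_1)=0$ and
$\|\psi_1\|=L\dt\|d_1\|$, so every inequality in the proof is an equality.
\end{rmk}

\section{Conclusions}\label{sec:conclusions}

For algebraically stable DIRK methods applied to contractive Lipschitz problems,
restarting the unperturbed method separates the accumulated error from the error
made in the current step. The former does not grow, and the latter is at most
$\dt\sqrt{2\Omega L\dt}$ whenever $\Omega$ is defined. Both estimates of
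\cite[Theorem 1]{Stable} follow at once.

In the same setting, suppose that $z_0=y_0$ and that
$\|h(y^{(i)})\|\le\varepsilon$ at every stage of every step. Summing
\eqref{onestage} up to the final time $T_f=n\dt$ gives
\[
\|z_n-y_n\|\le\varepsilon\,T_f\sum_{k=1}^s\sqrt{2b_ka_{kk}}\,
\min\{1,\;a_{kk}L\dt\}.
\]
Thus the final time bound $O(\varepsilon\dt LT_f)$, which \cite{Stable} deduces for
sufficiently large $\dt$, holds for all $\dt$. For fixed $\varepsilon$ the bound
also stays finite as $L\to\infty$, in agreement with the classical
stiffness-independent estimates of \cite{Dekker,FSU}.

\begin{thebibliography}{99}

\bibitem{BB}
{\sc K.~Burrage and J.~C.~Butcher},
{\em Stability criteria for implicit Runge--Kutta methods},
SIAM J. Numer. Anal., 16 (1979), pp.~46--57.

\bibitem{Crouzeix}
{\sc M.~Crouzeix},
{\em Sur la B-stabilit\'e des m\'ethodes de Runge--Kutta},
Numer. Math., 32 (1979), pp.~75--82.

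\bibitem{Dekker}
{\sc K.~Dekker},
{\em Error bounds for the solution to the algebraic equations in Runge--Kutta
methods}, BIT, 24 (1984), pp.~347--356.

\bibitem{Stable}
{\sc J.~Driscoll, S.~Gottlieb, Z.~J.~Grant, C.~Herrera, T.~S.~Kakumanu,
M.~H.~Sawicki, and M.~Stephens},
{\em Stable corrections for perturbed diagonally implicit Runge--Kutta methods},
arXiv:2603.24451, 2026.

\bibitem{Smooth}
{\sc J.~Driscoll, S.~Gottlieb, Z.~J.~Grant, C.~Herrera, T.~S.~Kakumanu, and
M.~Stephens},
{\em Smooth perturbations of diagonally implicit Runge--Kutta methods},
arXiv:2604.14479, 2026.

\bibitem{FSU}
{\sc R.~Frank, J.~Schneid, and C.~W.~Ueberhuber},
{\em Stability properties of implicit Runge--Kutta methods},
SIAM J. Numer. Anal., 22 (1985), pp.~497--514.

\bibitem{Grant}
{\sc Z.~J.~Grant},
{\em Perturbed Runge--Kutta methods for mixed precision applications},
J. Sci. Comput., 92 (2022).

\bibitem{HW}
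{\sc E.~Hairer and G.~Wanner},
{\em Solving Ordinary Differential Equations II: Stiff and
Differential-Algebraic Problems}, 2nd ed., Springer, Berlin, 1996.

\bibitem{HS}
{\sc W.~H.~Hundsdorfer and M.~N.~Spijker},
{\em On the algebraic equations in implicit Runge--Kutta methods},
SIAM J. Numer. Anal., 24 (1987), pp.~583--594.

\bibitem{Z}
{\sc E.~H.~Zarantonello},
{\em Solving functional equations by contractive averaging},
Technical Summary Report 160, Mathematics Research Center, University of
Wisconsin, Madison, 1960.

\end{thebibliography}

\end{document}
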